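# CONVEX RECOVERY WITH PRIOR INFORMATION: A RESTRICTED ISOMETRY THEOREM FOR EVERY FINITE UNION OF SUBSPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Prior information in compressive sensing is commonly imposed by weighting an $l_1$-norm, which can then be minimized by iteratively reweighted least squares (IRLS). Popov analyzed such an algorithm for signals that are sparse in an orthonormal basis and have a partially known support. We allow the prior information to be any list of $n$ subspaces of dimension at most $k$, one of which contains the signal. Nothing is assumed about their angles or intersections, so sparsity in an arbitrarily coherent dictionary is included.

We construct a norm on the span of the subspaces that depends only on the list. Its minimization recovers every such signal, exactly and stably, from every matrix with restricted isometry constant $\delta<1$ on sums of $C(k+\log n)/(1-\delta)$ of the subspaces. An IRLS algorithm converges to the signal under the same hypothesis. We also show that, for certain lists of $n$ lines, no convex function has this property if sums of at most $\delta\log_2n-1$ lines are used. For fixed $\delta$ and $k=O(\log n)$, the order of our hypothesis is therefore optimal. A Gaussian matrix satisfies the hypothesis with $O((k+\log n)^2)$ rows. The norm comes from a variational problem, and we do not claim that it can be computed efficiently.

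# TABLE OF CONTENTS

1. Introduction to Recovery with Prior Information
2. Weighted Minimization over a Union of Subspaces
3. Construction of the Weights
4. New IRLS Algorithm and the Recovery Theorem
5. Conclusion

# CHAPTER 1: INTRODUCTION TO RECOVERY WITH PRIOR INFORMATION

In compressive sensing, a signal $x\in\mathbb R^N$ is to be found from the data

$$y=\Phi x, \tag{1.1}$$

where $\Phi$ is an $m\times N$ matrix and $m<N$. This is possible only if something is known about $x$ beforehand. The classical assumption is that $x$ is $K$-sparse in an orthonormal basis. In that case one convex function, the $l_1$-norm, recovers all signals from all matrices that have the restricted isometry property (RIP). The following theorem of Cai and Zhang [3] is a sharp form of this statement.

*Let $t\ge4/3$. Suppose that $(1-\delta)\|v\|^2\le\|\Phi v\|^2\le(1+\delta)\|v\|^2$ for all $\lceil tK\rceil$-sparse vectors $v$, where $\delta<\sqrt{1-1/t}$. Then every $K$-sparse $x$ is the unique solution of (1.1) with least $l_1$-norm.*

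Here and below, $\|\cdot\|$ is the Euclidean norm.

What is known in an application often has a different form. Part of the support may be given, as in Miosso et al. [12], Vaswani and Lu [18], and Popov [13]. Only certain supports may be possible, as in Baraniuk et al. [1]. The basis may have to be replaced by a redundant dictionary whose columns are nearly dependent. In each case, the information is that $x$ belongs to one of finitely many subspaces.

For any such model, the RIP on sums of two subspaces permits stable recovery by a nonconvex search. The algorithms of Blumensath [2] and Davenport et al. [7] carry out this search by means of exact or approximate projections onto the model.

Less is known about convex programs. Eldar and Mishali [9] treat block sparsity under an isometry condition on the coefficients, which excludes nearly dependent blocks. Candès et al. [4] allow coherent tight frames. Their error is bounded by the tail of the analysis coefficients, however, and this tail need not vanish when the signal is a combination of a few columns.

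The most obvious candidate in general is the atomic norm [5] generated by the unit vectors of the model. Rao et al. [14] studied it for a fixed signal and Gaussian measurements. It cannot serve for all signals. For the $K$-sparse model with $K\ge2$ it is the $K$-support norm, which fails even on $1$-sparse vectors [17]. Traonmilin and Gribonval [16] associate an admissible RIP constant with each model and each regularizer, and Traonmilin et al. [17] ask which convex regularizer is best for a given model. To our knowledge, the more basic question has remained open: does every finite union of subspaces have a convex regularizer for which the RIP guarantees recovery, and what order of RIP does this take?

We show that such a regularizer always exists. For $n$ subspaces of dimension at most $k$, it suffices that the RIP constant on sums of $2q$ subspaces satisfy

$$\delta_{2q}<1-\frac{C(k+\log n)}{q} \tag{1.2}$$

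for some $q$, where $C$ is an absolute constant (Theorem 1). In contrast with the classical case, a bounded order is not enough. For fixed $\delta$, some unions of $n$ lines require an order proportional to $\log n$, whatever convex function is used (Theorem 2).

# CHAPTER 2: WEIGHTED MINIMIZATION OVER A UNION OF SUBSPACES

The IRLS algorithm of Daubechies et al. [6] minimizes the $l_1$-norm through a sequence of least squares problems. Popov [13] incorporated a known set $\Delta$ of $M$ support positions by using the functional

$$J(z,w,\varepsilon)=\frac12\sum_j\left[(z_j^2+\varepsilon^2)w_j+\tau_j^2w_j^{-1}\right], \tag{2.1}$$

in which $\tau_j$ is small on $\Delta$ and equals $1$ elsewhere. If $L$ support positions are unknown, his convergence theorem assumes the ordinary null space property of order $M+L$. That property can fail for every $\Phi$ when the basis is replaced by a coherent dictionary. We will keep the form of (2.1), but we will assign a weight $\tau$ to every direction in the model.

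Let $V_1,\dots,V_n$ be subspaces that together span $\mathbb R^N$. If they do not, we replace $\mathbb R^N$ by their span. Let $V_0$ be a subspace properly contained in each $V_i$. It represents the known part of the support, and $V_0=\{0\}$ is allowed. Let $\pi_1,\dots,\pi_n$ be positive numbers with sum $1$, which express how likely each subspace is thought to be. Define

$$k_i:=\dim V_i-\dim V_0,\qquad R_i:=\sqrt{k_i}+\sqrt{2\log(3/\pi_i)}. \tag{2.2}$$

For an integer $q\ge1$, let $\mathcal M_q$ be the set of vectors that lie in a sum of at most $q$ of the subspaces $V_1,\dots,V_n$. The *RIP constant of order $q$* is the least $\delta_q=\delta_q(\Phi)\ge0$ such that

$$(1-\delta_q)\|v\|^2\le\|\Phi v\|^2\le(1+\delta_q)\|v\|^2\qquad\forall\,v\in\mathcal M_q. \tag{2.3}$$

Any two vectors of $\mathcal M_q$ lie in a common subspace contained in $\mathcal M_{2q}$. The norm of a symmetric bilinear form equals that of its quadratic form, so

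$$|\langle v,v'\rangle-\langle\Phi v,\Phi v'\rangle|\le\delta_{2q}\|v\|\,\|v'\|\qquad\forall\,v,v'\in\mathcal M_q. \tag{2.4}$$

Put $X:=V_0^\perp$ and $W_j:=V_j\cap X$, and let $P_j$ be the orthogonal projection onto $W_j$. The $W_j$ span $X$, and $\dim W_j=k_j$. On any Euclidean space, $\gamma$ denotes the standard Gaussian measure and $g$ a random vector with that distribution.

Our recovery theorem is deterministic, but its proof uses three known facts about $\gamma$.

**(F1)** *If $A$ is a Borel set with $\gamma(A)>0$, then $\mathbb E\operatorname{dist}(g,A)^2\le2\log(1/\gamma(A))$.* This follows from Talagrand's transportation inequality [15], applied to $\gamma$ conditioned on $A$.

**(F2)** *Let $s\ge0$. In $\mathbb R^d$, we have $\mathbb P(\|g\|>\sqrt d+s)\le e^{-s^2/2}$. For $m\ge d$, the singular values of an $m\times d$ standard Gaussian matrix are all within $\sqrt d+s$ of $\sqrt m$ with probability at least $1-2e^{-s^2/2}$.* See [8].

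**(F3)** *Let $\Pi$ be the Euclidean projection onto a polyhedral cone, let $u$ be a vector, and let $\sigma>0$. If $d$ is the dimension of the smallest face containing $\Pi(u+\sigma g)$, then*

$$\mathbb E\langle g,\Pi(u+\sigma g)\rangle=\sigma\,\mathbb E\,d. \tag{2.5}$$

This is Stein's identity together with the observation of Meyer and Woodroofe [11] that the divergence of $\Pi$ equals $d$ almost everywhere.

We also recall that, for a closed convex cone $\mathcal C$ with polar $\mathcal C^\circ$ and projection $\Pi$,

$$\|\Pi u\|=\max_{z\in\mathcal C,\ \|z\|\le1}\langle u,z\rangle=\operatorname{dist}(u,\mathcal C^\circ),\qquad\langle u,\Pi u\rangle=\|\Pi u\|^2. \tag{2.6}$$

# CHAPTER 3: CONSTRUCTION OF THE WEIGHTS

This chapter contains the geometric part of the argument. The first lemma produces a seminorm that has a large set of subgradients at every point of the model. Chandrasekaran et al. [5] exploited large normal cones for vertex-transitive polytopes, where symmetry supplies them. We have no symmetry between the subspaces. We use instead a variational argument of the kind familiar from Minkowski problems (see [10] for the Gaussian one).

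**Lemma 3.1** *There is a compact convex set $K=-K$ in $X$, with nonempty interior in $X$, such that $f(z):=\max_{u\in K}\langle u,z\rangle$ has the following properties.*

*(a) $f$ is a seminorm on $\mathbb R^N$ with kernel $V_0$, and $f(v)\le R_j\|v\|$ for $v\in V_j$.*

*(b) $K=\{u\in X:\langle u,a\rangle\le f(a)\text{ for all }a\in\bigcup_jW_j\}$. Every $z\in X$ can be written as $z=\sum_jz_j$ with $z_j\in W_j$ and $\sum_jf(z_j)=f(z)$.*

*(c) For $x\in W_i$, the set $A_x:=\{u\in K:\langle u,x\rangle=f(x)\}$ satisfies*

$$\mathbb E\operatorname{dist}(g,A_x)^2\le2R_i^2-1, \tag{3.1}$$

*where $g$ is standard Gaussian in $X$.*

Outline of the Proof: Maximize the measure of $K$ minus a penalty for the measures of its projections. If a cap of some projection carried only thin sections of $K$, removing it would improve the objective.

Proof: The set $B:=\{u\in X:\|P_ju\|\le R_j\ \forall j\}$ is compact, because the $W_j$ span $X$. By (F2), $\gamma(B)\ge1-\sum_j\pi_j/3=2/3$. For nonempty compact convex sets $K=-K\subset B$, define

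$$\Lambda(K):=\gamma(K)-\sum_{j=1}^n\frac{\pi_j}{3}\,\gamma(P_jK), \tag{3.2}$$

where $\gamma(P_jK)$ is computed in $W_j$. These sets form a compact family in the Hausdorff metric by Blaschke's theorem, and $\Lambda$ is continuous on that family. Let $K$ be a maximizer. Since $\Lambda(K)\ge\Lambda(B)\ge1/3$, it has nonempty interior.

The set $\{u\in X:P_ju\in P_jK\ \forall j\}$ belongs to the family, contains $K$, and has the same projections as $K$. It is therefore also a maximizer, and we take it as our $K$.

Part (a) follows from $K\subset B$ and the fact that $0$ is an interior point of $K$. The restriction of $f$ to $W_j$ is the support function of $P_jK$, which gives the description of $K$ in (b). By the bipolar theorem, the unit ball of $f$ in $X$ is the convex hull of the compact sets $\{a\in W_j:f(a)\le1\}$. This gives a decomposition with $\sum_jf(z_j)\le f(z)$, and the triangle inequality forces equality.

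For (c), we may assume that $x\ne0$, since $A_0=K$ contains every other $A_x$. For $p\in W_i$, let

$$K(p):=\{v\in X\cap W_i^\perp:p+v\in K\},\qquad\rho(p):=\gamma(K(p)).$$

The function $\rho$ is even. It is upper semicontinuous by the closedness of $K$ and Fatou's lemma.

Fix $0<s<f(x)$, and put

$$K':=\{u\in K:|\langle u,x\rangle|\le s\},\qquad\Gamma:=\{p\in P_iK:|\langle p,x\rangle|>s\}.$$

The set $\Gamma$ is a nonempty relatively open part of a convex body in $W_i$, so $\gamma(\Gamma)>0$. We have $P_iK'=P_iK\setminus\Gamma$, and $P_jK'\subset P_jK$ for all $j$. Hence $\Lambda(K')\le\Lambda(K)$ implies

$$\int_\Gamma\rho\,d\gamma=\gamma(K)-\gamma(K')\ge\frac{\pi_i}3\,\gamma(\Gamma).$$

Since $\rho$ is even, some $p\in P_iK$ has $\langle p,x\rangle>s$ and $\rho(p)\ge\pi_i/3$. Let $s\to f(x)$ and pass to a convergent subsequence. Upper semicontinuity gives $p\in P_iK$ with $\langle p,x\rangle=f(x)$ and $\rho(p)\ge\pi_i/3$.

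For this $p$, we have $p+K(p)\subset A_x$. Split $g$ into its components in $W_i$ and $X\cap W_i^\perp$, and apply (F1) to the second one:

$$\mathbb E\operatorname{dist}(g,A_x)^2\le k_i+\|p\|^2+2\log(3/\pi_i).$$

Finally, $\|p\|\le R_i$, and $k_i+2\log(3/\pi_i)\le R_i^2-1$ by (2.2). □

Inequality (3.1) concerns one signal at a time and an independent Gaussian vector. The next lemma converts information of this kind into a deterministic statement. It says that the unit vectors of a narrow cone are, up to a factor close to one, averages of vectors that use few generators. No bound is assumed on the cancellation among the generators, and this is what allows arbitrary coherence. The lemma takes the place of the sparse representation of a polytope in [3].

**Lemma 3.2** *Let $\mathcal C$ be the convex cone generated by a finite set $G$ in a Euclidean space, and let $\Pi$ be the projection onto $\mathcal C$. Assume that $\mathbb E\|\Pi g\|^2\le c$, where $c>0$, and let $q>6c$ be an integer. Let $S_q$ be the set of vectors of norm at most $1$ that are nonnegative combinations of at most $q$ elements of $G$. Then*

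$$\Big(1-\frac{6c}q\Big)h\in\|h\|\operatorname{conv}S_q\qquad\forall\,h\in\mathcal C. \tag{3.3}$$

Outline of the Proof: Perturb a linear functional by Gaussian noise before maximizing it over the unit vectors of the cone. The value changes little, and the maximizer moves to a face of low dimension.

Proof: The set $S_q$ is compact and contains $0$. By the separation theorem and (2.6), it is enough to show that

$$\max_{z\in S_q}\langle u,z\rangle\ge1-6c/q\qquad\text{whenever }\|\Pi u\|=1. \tag{3.4}$$

Put $\theta:=2c/(q-2c)$, $\sigma:=\theta/\sqrt c$ and $Z:=\Pi(u+\sigma g)$. Let $\hat Z:=Z/\|Z\|$, with $\hat Z:=0$ if $Z=0$. By (2.6), the function $v\mapsto\|\Pi v\|$ is convex and positively homogeneous. Thus

$$\|Z\|\le1+\sigma\|\Pi g\|,\qquad\mathbb E\|Z\|\ge1. \tag{3.5}$$

Let $d$ be the dimension of the smallest face containing $Z$. Since $Z\in\mathcal C$, we have $\langle g,Z\rangle\le\|\Pi g\|\,\|Z\|$. By (2.5) and (3.5), $\sigma\,\mathbb E\,d\le\sqrt c+\sigma c$, so

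$$\mathbb E\,d\le c/\theta+c=q/2.$$

The event $d\le q$ therefore has probability at least $1/2$. A face of $\mathcal C$ is generated by the elements of $G$ that it contains. By Carathéodory's theorem for cones, $\hat Z\in S_q$ on this event.

Now let $\xi:=1-\langle u,\hat Z\rangle$. By (2.6), $\xi\ge0$ and $\langle u+\sigma g,\hat Z\rangle=\|Z\|$. Hence, by (3.5),

$$\mathbb E\,\xi=1-\mathbb E\|Z\|+\sigma\,\mathbb E\langle g,\hat Z\rangle\le\sigma\,\mathbb E\|\Pi g\|\le\theta.$$

It follows that some outcome with $d\le q$ has $\xi\le2\theta$. Since $q>6c$, we have $2\theta\le6c/q$, which proves (3.4). □

From now on, $f$ is the seminorm of Lemma 3.1, and $b_+:=\max(b,0)$. Together, the two lemmas control every perturbation of a signal in terms of the increase that it causes in $f$.

**Lemma 3.3** *Let $x\in V_i$, $z\in\mathbb R^N$, and let $q>18R_i^2$ be an integer. Put*

$$h:=z-x,\qquad s:=\frac{(f(z)-f(x))_+}{R_i},\qquad\mu:=1-\frac{18R_i^2}q.$$

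*Then $\mu h$ is a convex combination of vectors $v\in\mathcal M_q$ with $\|v\|^2\le\|h\|^2+s^2$.*

Proof: Let $x'$, $z'$, $h'$ be the orthogonal projections of $x$, $z$, $h$ onto $X$. Then $x'\in W_i$, $f(x')=f(x)$ and $f(z')=f(z)$. Write $z'=\sum_jz_j$ as in Lemma 3.1(b). Let $\mathcal C\subset X\times\mathbb R$ be the cone generated by

$$\big(z_j,\ f(z_j)/R_i\big)\quad(1\le j\le n),\qquad\big(-x',\ -f(x)/R_i\big),\qquad(0,1). \tag{3.6}$$

The first $n+1$ generators add up to $(h',(f(z)-f(x))/R_i)$. Adding a nonnegative multiple of the last one shows that $(h',s)\in\mathcal C$.

If $u\in A_{x'}$, then $(u,-R_i)$ has a nonpositive inner product with each generator, so it lies in $\mathcal C^\circ$. Let $(g,g_0)$ be standard Gaussian in $X\times\mathbb R$. By (2.6) and (3.1),

$$\mathbb E\|\Pi(g,g_0)\|^2\le\mathbb E\operatorname{dist}(g,A_{x'})^2+\mathbb E(g_0+R_i)^2\le3R_i^2.$$

Apply Lemma 3.2 to $(h',s)$ with $c=3R_i^2$, and discard the last coordinate. The first component of each generator lies in a single $W_j$. Therefore $\mu h'$ is a convex combination of vectors that lie in sums of at most $q$ of the $W_j$ and have squared norm at most $\|h'\|^2+s^2$.

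Add $\mu(h-h')\in V_0$ to each of these vectors. The resulting vectors lie in $\mathcal M_q$, and the same convex combination of them equals $\mu h$. Since $V_0\perp X$, their squared norms are at most $\|h\|^2+s^2$. □

# CHAPTER 4: NEW IRLS ALGORITHM AND THE RECOVERY THEOREM

We first express $f$ as a weighted $l_1$-norm. Let $\mathcal A$ be the set of unit vectors in $\bigcup_jW_j$. Let $\nu$ be the mixture, with coefficients $\pi_j$, of the uniform probability measures on the unit spheres of the $W_j$. Define

$$\tau(a):=f(a)\quad(a\in\mathcal A),\qquad T\alpha:=\int\alpha(a)\,a\,d\nu(a).$$

The weight $\tau$ is continuous and positive. The counterpart of (2.1) is

$$J(\alpha,w,\varepsilon):=\frac12\int\left[(\alpha^2+\varepsilon^2)w+\tau^2w^{-1}\right]d\nu. \tag{4.1}$$

We assume that $y$ is in the range of $\Phi$ and that $\Phi$ is injective on $V_0$. The latter holds whenever some $\delta_q<1$. A function $\alpha\in L^2(\nu)$ is called *feasible* if $T\alpha+V_0$ contains a solution of (1.1). That solution is then unique.

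**Algorithm 1.** *Let $\varepsilon_t:=1/(t+1)$ and $\alpha^0:=0$. For $t=0,1,\dots$, put*

$$w^t:=\tau\,\big[(\alpha^t)^2+\varepsilon_t^2\big]^{-1/2} \tag{4.2}$$

*and*

$$\alpha^{t+1}:=\underset{\alpha\text{ feasible}}{\arg\min}\int\alpha^2w^t\,d\nu. \tag{4.3}$$

*Let $x^{t+1}$ be the solution of (1.1) in $T\alpha^{t+1}+V_0$.*

Step (4.3) reduces to an $m\times m$ linear system. Let $Q$ be the orthogonal projection onto $(\Phi V_0)^\perp$, and let $D_t:=\int aa^T\,w^t(a)^{-1}d\nu(a)$, which is positive definite on $X$. Then

$$\alpha^{t+1}(a)=\frac{\langle Q\Phi a,\lambda\rangle}{w^t(a)},\qquad\text{where }\ Q\Phi D_t\Phi^TQ\,\lambda=Qy.$$

In particular, all the functions $\alpha^t$ and $w^t$ are continuous on $\mathcal A$.

**Lemma 4.1** *If $y=\Phi z$, then $\limsup_{t\to\infty}f(x^t)\le f(z)$.*

Proof: We begin by showing that, for $v\in X$,

$$f(v)=\inf\Big\{\int\tau|\beta|\,d\nu:\ \beta\text{ bounded},\ T\beta=v\Big\}. \tag{4.4}$$

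The right side is finite, since $\int aa^Td\nu$ is invertible on $X$. It is at least $f(v)$ by the triangle inequality, and it defines a norm on $X$. The dual unit ball of this norm consists of those $u$ with $|\langle u,a\rangle|\le\tau(a)$ for $\nu$-almost all $a$. The support of $\nu$ is $\mathcal A$, so this ball is $K$ by Lemma 3.1(b). This proves (4.4).

The weight (4.2) minimizes $J(\alpha^t,\cdot,\varepsilon_t)$, and the minimum is

$$J_t:=\int\tau\big[(\alpha^t)^2+\varepsilon_t^2\big]^{1/2}d\nu.$$

For $t\ge1$, we have $f(x^t)\le J_t$. As in [6], every feasible $\alpha$ satisfies

$$J_{t+1}\le J(\alpha^{t+1},w^t,\varepsilon_{t+1})\le J(\alpha^{t+1},w^t,\varepsilon_t)\le J(\alpha,w^t,\varepsilon_t). \tag{4.5}$$

Taking $\alpha=\alpha^t$ shows that $(J_t)_{t\ge1}$ is nonincreasing.

Let $\beta$ be bounded and feasible. Put $b:=\int\tau|\beta|\,d\nu$ and $\bar\tau:=\max\tau$. Convexity of $r\mapsto(r^2+\varepsilon_t^2)^{1/2}$ gives

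$$\int w^t\alpha^t(\beta-\alpha^t)\,d\nu\le b+\bar\tau\varepsilon_t-J_t.$$

For $t\ge1$, we also have

$$\frac12\int w^t(\beta-\alpha^t)^2d\nu\le\frac{\bar\tau\|\beta\|_\infty^2}{\varepsilon_t}+J_t\le\frac{A}{\varepsilon_t},\qquad A:=\bar\tau\|\beta\|_\infty^2+J_1.$$

Suppose that $\lim J_t>b$. Then there is $\eta>0$ such that $J_t-b-\bar\tau\varepsilon_t\ge\eta$ for all large $t$. Use $\alpha=\alpha^t+r(\beta-\alpha^t)$ in (4.5), with $r=\eta\varepsilon_t/(2A)$:

$$J_{t+1}\le J_t-r\eta+\frac{r^2A}{\varepsilon_t}=J_t-\frac{\eta^2\varepsilon_t}{4A}.$$

This is impossible, since $\sum\varepsilon_t=\infty$ and $J_t\ge0$. Thus $\lim J_t\le b$.

Every bounded $\beta$ for which $T\beta$ is the projection of $z$ onto $X$ is feasible. Taking the infimum over these and using (4.4), we obtain $\lim J_t\le f(z)$. □

We can now prove the main result.

**Theorem 1.** *Let $V_0,\dots,V_n$, $\pi_i$ and $R_i$ be as in Chapter 2. There is a seminorm $f$ with kernel $V_0$, depending only on these data and satisfying $f(v)\le R_j\|v\|$ on each $V_j$, with the following properties. Let $\Phi$ be any matrix with $N$ columns, and let $i$ and $q$ be such that*

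$$\kappa:=1-\delta_{2q}(\Phi)-\frac{36R_i^2}{q}>0. \tag{4.6}$$

*Then, for all $x\in V_i$ and $z\in\mathbb R^N$:*

*(i) We have*

$$\kappa\,\|z-x\|^2\le\|\Phi(z-x)\|^2+\frac{(f(z)-f(x))_+^2}{R_i^2}. \tag{4.7}$$

*(ii) The vector $x$ is the unique minimizer of $f$ on $\{v:\Phi v=\Phi x\}$.*

*(iii) If $\|y-\Phi z\|\le\eta$, then every minimizer $\hat z$ of $f$ on $\{v:\|\Phi v-y\|\le\eta\}$ satisfies*

$$\|\hat z-z\|\le\frac{2}{\sqrt\kappa}\Big(\eta+\frac{f(z-x)}{R_i}\Big). \tag{4.8}$$

*(iv) If $y=\Phi z$, then the output of Algorithm 1 satisfies*

$$\limsup_{t\to\infty}\|x^t-z\|\le\frac{2f(z-x)}{R_i\sqrt\kappa}.$$

*In particular, $x^t\to z$ if $z\in V_i$.*

Proof: Take $f$ from Lemma 3.1.

(i) By (4.6), $\delta_{2q}<1$ and $q>36R_i^2$. With the notation of Lemma 3.3, write $\mu h=\sum_lc_lv_l$, where $c_l\ge0$, $\sum_lc_l=1$, $v_l\in\mathcal M_q$ and $\|v_l\|^2\le\|h\|^2+s^2$. Then (2.4) gives

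$$\mu^2\big(\|h\|^2-\|\Phi h\|^2\big)=\sum_{l,l'}c_lc_{l'}\big(\langle v_l,v_{l'}\rangle-\langle\Phi v_l,\Phi v_{l'}\rangle\big)\le\delta_{2q}\big(\|h\|^2+s^2\big).$$

Hence $(\mu^2-\delta_{2q})\|h\|^2\le\|\Phi h\|^2+s^2$. Since $\mu^2\ge1-36R_i^2/q$, this implies (4.7).

(ii) If $\Phi z=\Phi x$ and $f(z)\le f(x)$, the right side of (4.7) vanishes, so $z=x$.

(iii) For any vector $v$, the triangle inequality gives

$$f(x+v-z)-f(x)\le f(v)-f(z)+2f(z-x).$$

Apply (4.7) with $x+v-z$ in place of $z$ and take square roots:

$$\sqrt\kappa\,\|v-z\|\le\|\Phi(v-z)\|+\frac{(f(v)-f(z))_++2f(z-x)}{R_i}. \tag{4.9}$$

For $v=\hat z$, we have $f(v)\le f(z)$ and $\|\Phi(v-z)\|\le2\eta$. This proves (4.8).

(iv) Put $v=x^t$ in (4.9) and use Lemma 4.1. ∎

If $\pi_i=1/n$ and $k_i\le k$, then $R_i^2\le2k+4\log(3n)$. Condition (1.2), with a suitable $C$, thus implies (4.6) for all $i$ at once. With unequal $\pi_i$, the signals thought to be likely are recovered under a weaker hypothesis. Underestimating a probability has only a logarithmic effect on the order required.

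The theorem applies to random matrices and to the partially known supports of [12, 13]. In the latter case, the basis may now be any dictionary.

**Corollary.** *There is an absolute constant $C$ for which the following hold.*

*(i) Let $\pi_i=1/n$ and $k_i\le k$. Let $\Phi$ have independent $N(0,1/m)$ entries, where*

$$m\ge C\big(\dim V_0+(k+\log n)^2\big).$$

*With probability at least $1-2e^{-m/400}$, the conclusions of Theorem 1 hold for all $i$ and all signals simultaneously, with $\kappa\ge1/4$.*

*(ii) Let $\Psi$ be any $N\times p$ matrix of rank $N$. Let $\Delta$ index $M$ of its columns, which do not span $\mathbb R^N$, and let $1\le L\le p$. There is a seminorm, depending only on $\Psi$, $\Delta$ and $L$, with the following property. Suppose that $\delta<1$ and that*

$$(1-\delta)\|\Psi c\|^2\le\|\Phi\Psi c\|^2\le(1+\delta)\|\Psi c\|^2$$

*whenever $c$ has at most $CL^2\log(ep/L)/(1-\delta)$ nonzero entries outside $\Delta$. Then minimization of the seminorm recovers every signal $\Psi c$ for which $c$ has at most $L$ nonzero entries outside $\Delta$, and Algorithm 1 converges to that signal. The same conclusion holds, with the probability in (i), for a Gaussian matrix with $m\ge C(M+L^2\log^2(ep/L))$.*

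Proof: (i) Take $q=\lceil144\max_iR_i^2\rceil=O(k+\log n)$. The set $\mathcal M_{2q}$ is a union of at most $n^{2q}$ subspaces, each of dimension at most $d:=\dim V_0+2qk$. For large $C$, we have $m\ge100d$ and $m\ge800q\log n$.

Apply (F2) with $s=\sqrt m/10$ to each of these subspaces. Outside an event of probability at most $2n^{2q}e^{-m/200}\le2e^{-m/400}$, all the restricted singular values of $\Phi$ lie in $[0.8,1.2]$. Then $\delta_{2q}\le1/2$, so $\kappa\ge1/4$.

(ii) Let $V_0$ be spanned by the columns in $\Delta$. Let the $V_i$ be the subspaces other than $V_0$ obtained by adjoining $L$ columns, and give them equal probabilities. Then $k_i\le L$ and $n\le(ep/L)^L$, so $R_i^2\le11L\log(ep/L)$.

Take $q=\lceil72\max_iR_i^2/(1-\delta)\rceil$. A vector of $\mathcal M_{2q}$ uses at most $2qL$ columns outside $\Delta$. For large $C$, the hypothesis therefore gives $\delta_{2q}\le\delta$, and $\kappa\ge(1-\delta)/2$. The last assertion follows from (i). □

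For an orthonormal basis, the RIP on sums of two subspaces is enough when its constant is small. One might expect the factor $\log n$ in (1.2) to be an artifact of our proof. The following theorem shows that it is necessary.

**Theorem 2.** *For each integer $r\ge1$, there is a model consisting of $n=2^r$ lines in $\mathbb R^{r+1}$ with the following property. For every convex function $F:\mathbb R^{r+1}\to\mathbb R$, there are a matrix $\Phi$ and a signal $x$ in the model such that*

$$\delta_q(\Phi)\le\frac{q+1}{\log_2n}\qquad\forall\,q\ge1, \tag{4.10}$$

*and $x$ is not the unique minimizer of $F$ on $\{v:\Phi v=\Phi x\}$.*

Outline of the Proof: Take the lines through the vertices of a box whose sides have very different lengths. A few vertices reveal only a few coordinate directions. At the vertex where $F$ is largest, however, one can move in all coordinate directions together without increasing $F$.

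Proof: Let $e_0,\dots,e_r$ be the standard basis and let $0<\lambda<1$. For $\sigma\in\{-1,1\}^r$, put

$$x_\sigma:=e_0+\sum_{l=1}^r\sigma_l\lambda^le_l,\qquad h_\sigma:=\frac1{\sqrt r}\sum_{l=1}^r\sigma_le_l.$$

The model consists of the lines spanned by the $x_\sigma$.

We first choose $\lambda$. Let $I$ be a nonempty set of sign vectors, and let $U_I$ be the span of the $x_\sigma$ with $\sigma\in I$. Then $U_I=DW$, where $D:=\operatorname{diag}(1,\lambda,\dots,\lambda^r)$ and $W$ is the span of the vectors $(1,\sigma)$, $\sigma\in I$.

By Gaussian elimination, $W$ has a basis $b_1,\dots,b_d$, with $d\le|I|$, whose first nonzero entries equal $1$ and occur at distinct positions $l_1,\dots,l_d$. As $\lambda\to0$, we have $\lambda^{-l_j}Db_j\to e_{l_j}$. The orthogonal projection $P_I$ onto $U_I$ therefore converges to the projection onto these $d$ coordinates. Consequently $\lim_{\lambda\to0}\|P_Ih_\sigma\|^2\le|I|/r$ for every $\sigma$. There are finitely many pairs $(I,\sigma)$, so we can fix $\lambda$ such that

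$$\|P_Ih_\sigma\|^2\le\frac{|I|+1}r\qquad\text{for all }I\text{ and }\sigma. \tag{4.11}$$

Now let $F$ be convex, and choose $\sigma$ to maximize $F(x_\sigma)$. Let the rows of $\Phi$ be an orthonormal basis of $h_\sigma^\perp$. Then $\|\Phi v\|^2=\|v\|^2-\langle h_\sigma,v\rangle^2$, so (4.11) implies (4.10).

The vector $z:=x_\sigma-\lambda^r\sqrt r\,h_\sigma$ lies in the box whose vertices are the $x_{\sigma'}$. By convexity, $F(z)\le F(x_\sigma)$. Since $z\ne x_\sigma$ and $\Phi z=\Phi x_\sigma$, the signal $x_\sigma$ is not the unique minimizer. ∎

# CHAPTER 5: CONCLUSION

We have shown that every finite union of subspaces admits one choice of weights for which an RIP of sufficiently high order guarantees exact recovery, stability, and convergence of IRLS. The weights do not depend on the sensing matrix, and no incoherence is required. For a fixed RIP constant $\delta\in(0,1)$, order $O(k+\log n)$ is sufficient, while order at most $\delta\log_2n-1$ can be insufficient for every convex function. The worst-case order is thus $\Theta(\log n)$ whenever $k=O(\log n)$.

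Three limitations remain. First, our Gaussian bound is quadratic in $k+\log n$, whereas nonconvex recovery needs only $O(k+\log n)$ measurements. Theorem 2 concerns the order of the RIP and does not show that the quadratic count is necessary. Second, we do not know whether the term $k$ in the order is needed when $k$ is much larger than $\log n$. Third, the weights are obtained by maximizing (3.2), and Algorithm 1 integrates over the whole model. We have bounded neither the cost of these operations nor the number of iterations.
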